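# When the multi-block alternating direction method converges: exact criteria in terms of the constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating direction method (ADM) converges for convex programs with two blocks of variables and may diverge with three. Networked problems, however, naturally have one block per agent. This article asks which linear constraints guarantee convergence for all closed convex objectives, assuming that each block has a coefficient matrix of full column rank and that a KKT pair exists. Three criteria are obtained. First, the direct multi-block ADM converges, for any number of blocks and any penalty, if the strictly upper block triangular part of the normalized Gram matrix has numerical radius at most 1/2. This condition is exact for networks: if a constraint violates it, then copies of that constraint and consensus constraints can be assembled into a strongly convex quadratic program on which the method diverges. Second, fix any schedule of sequential and parallel updates. A proximal weight that ensures convergence for all objectives and all replications of a given constraint matrix exists if and only if a skew-symmetric form vanishes on the null space of that matrix. Third, a pattern of orthogonality between blocks ensures convergence, for a suitable proximal weight, if and only if the schedule ascends as often as it descends along every cycle of the interaction graph.

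## 1 Introduction

In a networked multi-agent system, the data are held by many agents, and each agent communicates with only a few others. The ADM suits such systems because it treats the agents' objectives separately and coordinates them through multipliers [1]. A basic instance is decentralized consensus optimization over a connected graph with $L$ agents:

$$\min \sum_{i=1}^L f_i(x^{(i)}),\quad \text{s.t. } x^{(i)}=x^{(j)} \text{ for all neighbors } i,j. \tag{1}$$

Ling, Tao, Yin, and Yuan [2] argued that (1) is best treated as a problem with $L$ blocks, without the auxiliary variables that the two-block ADM requires. They applied a multi-block ADM with parallel splitting and analyzed it on average consensus. Chen, He, Ye, and Yuan [3] later showed that the direct multi-block ADM can diverge with three blocks.

This article studies what it is about the constraints that separates convergence from divergence. We consider the general program

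$$\min \sum_{i=1}^L g_i(\theta_i),\quad \text{s.t. } \sum_{i=1}^L D_i\theta_i=e. \tag{2}$$

Since the objectives in a network are private, we look for conditions on the matrices $D_i$ alone.

### Related study

Existing convergence results are of three kinds.

i) Some restrict the objectives, assuming strong convexity with a small penalty [4,5] or an error bound with a small multiplier step [6].

ii) Others change the algorithm. They use correction steps [7], parallel updates with proximal terms [8,9], specially weighted mixtures of old and new iterates [10], or graph splittings [11].

iii) A few use the structure of the constraints, and these are closest to this article. For three blocks, the direct ADM converges if two of the three matrices have orthogonal ranges [3], whereas an identity third block is not enough [12]. For (1), Wei and Ozdaglar [13] proved an ergodic $O(1/t)$ bound for the sequential method. Mota et al. [14] proved convergence of the iterates for bipartite graphs or strongly convex objectives. Sun et al. [15] rewrite general problems with pairwise constraints and then make the resulting graph bipartite, so that the two-block theory applies.

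These structural conditions are sufficient. To our knowledge, no necessary and sufficient condition on the constraints has been available for an arbitrary number of blocks.

Several of our tools are borrowed. Our Lyapunov function extends those of [1,13], and the symmetrization in the sufficiency part of Theorem 2 follows an idea of Xu [10]. Viewing an algorithm as a feedback system is standard [16]. Control theory also provides converse passivity theorems [17] and uses duality to construct destabilizing nonlinearities in high dimension [18]. Theorem 1 is in that spirit, but the destabilizing system must here be built from consensus constraints and convex objectives. For sequential updates, the cycle condition of Theorem 3 is Young's consistent ordering from the theory of overrelaxation [19].

### Our contribution

The main result concerns the inequality

$$\Big|\sum_{i<j}(D_i\xi_i)^*(D_j\xi_j)\Big|\le \frac12\sum_i\|D_i\xi_i\|^2\quad\text{for all complex vectors }\xi_i. \tag{3}$$

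Under the standing assumption of Section 2, we prove that (3) makes the direct ADM converge. The inequality holds for all two-block problems, for the orthogonal cases of [3], and for pairwise constraints on any graph. It is preserved when constraints are combined. Conversely, every constraint that violates (3) causes divergence in some network built from it and from consensus constraints. Hence there is a *largest* family of constraints that contains consensus and can be combined freely under the direct ADM, and (3) describes it.

Two further criteria apply to arbitrary fixed schedules, including the parallel splitting of [2]. One identifies the constraint matrices for which a proximal term guarantees convergence for all objectives and all replications. The other identifies the interaction graphs and schedules for which orthogonality suffices.

### Paper organization

Section 2 defines the algorithm and an index of the constraint matrix. Section 3 states the convergence results, and Section 4 applies them to examples. Section 5 concludes. The proofs of the results in Section 3 are collected in the Appendix.

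## 2 Problem formulation and the multi-block ADM

### Problem formulation

Write $D=[D_1,\dots,D_L]$, $\theta=(\theta_1,\dots,\theta_L)$, and $g(\theta)=\sum_i g_i(\theta_i)$. Every problem in this article is understood to satisfy the following.

**Standing assumption.** Each $g_i$ is closed, proper, and convex. Each real matrix $D_i$ has full column rank. There is a KKT pair $(\theta^\star,\lambda^\star)$, that is, $D\theta^\star=e$ and $-D^T\lambda^\star\in\partial g(\theta^\star)$.

A method *converges* on a problem if its primal and dual iterates tend to a KKT pair from every initial point. It *diverges* if $\|\theta(t)\|$ grows exponentially from some initial point.

The *$N$-fold replication* of $D$ has blocks $I_N\otimes D_i$. It imposes the same constraints on $N$ copies of the variables, which the objectives may couple. For example, the constraints of (1) with $x^{(i)}\in\mathbb R^N$ replicate those of the scalar problem.

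### The multi-block ADM with a schedule

A *schedule* assigns an integer stage $s_i$ to each block. Stages are processed in increasing order, and blocks in the same stage are updated in parallel. Given $\beta,\mu>0$, iteration $t$ works as follows.

*Step 1: Updating the blocks.* At its stage, block $i$ forms

$$q_i=\lambda(t)+\beta\Big(\sum_{s_j<s_i}D_j\theta_j(t+1)+\sum_{s_j\ge s_i}D_j\theta_j(t)-e\Big)$$

and sets

$$\theta_i(t+1)=\arg\min_{\theta_i}\ g_i(\theta_i)+q_i^TD_i\theta_i+\frac\mu2\|D_i\theta_i-D_i\theta_i(t)\|^2 .$$

*Step 2: Updating the multiplier.*

$$\lambda(t+1)=\lambda(t)+\beta\,(D\theta(t+1)-e).$$

Each subproblem has a unique solution. We call this the *scheduled ADM*. With a single stage, it is the parallel splitting method used in [2]. With $s_i=i$ and $\mu=\beta$, it minimizes the augmented Lagrangian over one block after another, and we call it the *direct ADM*.

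### The passivity index

Let $G=D^TD$, with blocks $G_{ij}=D_i^TD_j$, and let $\Lambda\succ0$ be its block diagonal part. Split

$$G=C+U+U^T,$$

where $C$ retains the blocks with $s_i=s_j$ and $U$ retains those with $s_i<s_j$. Put $T_\sigma=\sigma\Lambda-C-U$ and $\delta(t)=\theta(t)-\theta(t-1)$. The optimality conditions of Step 1 are

$$u(t):=-D^T\lambda(t)-\beta T_{\mu/\beta}\,\delta(t)\in\partial g(\theta(t)),\qquad t\ge1. \tag{4}$$

For complex $z$ with $|z|=1$, define the Hermitian matrix

$$\begin{aligned}\Psi_\sigma(z)&=G+(1-z)T_\sigma+(1-\bar z)T_\sigma^T\\&=C+zU+\bar zU^T+|1-z|^2(\sigma\Lambda-C).\end{aligned} \tag{5}$$

The *passivity index* $\tau$ of $D$ and the schedule is the least $\sigma$ such that $\Psi_\sigma(z)\succeq0$ for all $|z|=1$. We set $\tau=\infty$ if there is no such $\sigma$. The admissible values, if any, form a closed half-line, and the diagonal blocks at $z=-1$ show that $\tau\ge3/4$. Replication does not change $\tau$.

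For $s_i=i$ we have $C=\Lambda$ and $\Psi_1(z)=\Lambda+zU+\bar zU^T$. In this case $\tau\le1$ is equivalent to (3). It says that the numerical radius of $\Lambda^{-1/2}U\Lambda^{-1/2}$ is at most $1/2$.

## 3 Convergence analysis

### A sufficient condition

**Proposition 1. (convergence and convergence rate)** *The scheduled ADM converges in each of the following cases.*

*Case 1: $\mu>\tau\beta$.*

*Case 2: $C=\Lambda$, $\tau\le1$, and $\mu=\beta$.*

*In both cases, $\|D\theta(t)-e\|^2+\|\theta(t)-\theta(t-1)\|^2=o(1/t)$.*

By (4), the same rate holds for the squared KKT residual of the last iterate. Case 2 shows that the direct ADM converges for every $\beta>0$ whenever (3) holds.

### The direct ADM on networks

A *coupling* is an ordered tuple $(D_1,\dots,D_k)$ of matrices of full column rank with a common number of rows. The *consensus coupling* is the pair of scalars $(1,-1)$.

Let $\mathcal F$ be a family of couplings. An *$\mathcal F$-network* is a problem (2), with any number of blocks, whose constraints are finitely many equations of the form

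$$\sum_{a=1}^kD_aA_a\theta_{i_a}=e',\qquad (D_1,\dots,D_k)\in\mathcal F,\quad i_1<\dots<i_k .$$

The matrices $A_a$ and the vector $e'$ are arbitrary and may differ between equations.

**Theorem 1. (exact criterion for the direct ADM)** *Let $\mathcal F$ contain the consensus coupling, and fix $\beta>0$. The following are equivalent.*

*(a) The direct ADM converges on every $\mathcal F$-network.*

*(b) Its iterates are bounded, from every initial point, on every $\mathcal F$-network with strongly convex quadratic objectives.*

*(c) Every coupling in $\mathcal F$ satisfies (3).*

**Remark 1.** Theorem 1 reduces a question about all networks and all nonsmooth objectives to one inequality per type of constraint. It also shows that if two families containing consensus are safe separately, then so is their union. In the divergent networks that we construct, the matrices $A_a$ merely select coordinates.

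**Remark 2.** The necessity of (3) is a statement about networks. We do not claim that a coupling violating (3) must cause divergence when used alone. The proof uses compactness and gives no explicit bound on the size of the divergent network.

### When a proximal term restores convergence

Increasing $\mu$ damps the block updates. For parallel splitting, enough damping always gives convergence [8,9]. For other schedules there is an obstruction, and it is the only one.

**Theorem 2. (exact criterion for the damped ADM)** *Fix $D$ and a schedule. The following are equivalent.*

*(a) $\tau<\infty$.*

*(b) For all $\theta,\theta'$ in the null space of $D$,*

$$\theta^T(U-U^T)\theta'=0. \tag{6}$$

*(c) There are $\beta,\mu>0$ such that the scheduled ADM converges on every problem whose constraint matrix is a replication of $D$.*

*If (6) fails, then for every $\beta,\mu>0$ the method diverges on a problem with the $2L$-fold replication of $D$, with $e=0$, and with indicator functions of subspaces as objectives. This remains true if each block has its own weight $\mu_i>0$ and Step 2 uses the step $\gamma\beta$ for any $\gamma>0$.*

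**Remark 3.** Condition (6) is checked by computing a basis of the null space. When it fails, no choice of the parameters $\beta,\mu_i,\gamma$ based on the constraints alone is safe. The divergent objectives depend on the parameters, so there is no conflict with the problem-dependent step sizes of [6].

### Connection with the interaction graph

Let $\mathcal G$ be a graph on the blocks. We say that $D$ *conforms* to $\mathcal G$ if $D_i^TD_j=0$ whenever $i\ne j$ are not adjacent. A schedule is *balanced* on $\mathcal G$ if every cycle $i_1,\dots,i_n,i_{n+1}=i_1$ satisfies

$$\sum_{k=1}^n\operatorname{sign}(s_{i_{k+1}}-s_{i_k})=0. \tag{7}$$

Let $\chi$ be the chromatic number of the spanning subgraph formed by the edges inside stages. Thus $\chi=1$ if there is no such edge.

**Theorem 3. (exact criterion for interaction graphs)**

*(a) If the schedule is balanced, every conforming $D$ has $\tau\le\chi$. The scheduled ADM then converges on every conforming problem when $\mu>\chi\beta$, and also when $\chi=1$ and $\mu=\beta$.*

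*(b) If the schedule is not balanced, there is one conforming constraint matrix such that, for every $\beta,\mu>0$, the method diverges for some convex objectives.*

*In particular, the direct ADM converges on all conforming problems if and only if its update order is balanced.*

**Remark 4.** For three blocks updated sequentially, the only unbalanced graph is the triangle. This recovers the positive and negative results of [3]. With more blocks, the order matters. A four-cycle whose vertices are numbered $1,2,3,4$ around the cycle is unbalanced, whereas the numbering $1,2,4,3$ is balanced. Every order on a forest is balanced, and so is the row-by-row order on a rectangular grid.

## 4 Examples

### Pairwise constraints and decentralized consensus

**Corollary 1.** *Suppose that every constraint involves at most two blocks. For every schedule, the scheduled ADM converges when $\mu>\frac32\beta$. If blocks that share a constraint never share a stage, it converges whenever $\mu\ge\beta$.*

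*Proof.* The matrix (5) is additive over constraints. Consider one constraint, and let $a$ and $b$ be its two terms evaluated at $\xi_i$ and $\xi_j$. Put $y=|1-z|^2\in[0,4]$. If $s_i<s_j$, its contribution to $\xi^*\Psi_\sigma(z)\xi$ is

$$\|a+zb\|^2+y(\sigma-1)(\|a\|^2+\|b\|^2),$$

which is nonnegative for $\sigma\ge1$. Taking $b=0$ covers constraints on a single block. If $s_i=s_j$, the contribution is

$$(1-y)\|a+b\|^2+y\sigma(\|a\|^2+\|b\|^2)\ge(1-y+y\sigma/2)\|a+b\|^2,$$

which is nonnegative for $\sigma\ge3/2$. Now apply Proposition 1. ∎

Problem (1) satisfies the standing assumption when $L\ge2$, the $f_i$ are real-valued and convex, and a minimizer exists. Hence the iterates of the coloring-based method of [14] converge for such objectives on every connected graph, without strong convexity. Likewise, once constraints are pairwise, the reduction to a bipartite graph in [15] is not needed for convergence, although it reduces the number of stages. For a single stage, the constant $3/2$ also follows from [9].

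The choice $\mu=\beta$ is not safe when neighbors update simultaneously. For average consensus with two agents, the recursion (16) of [2] gives the polynomial

$$(1+2\mu)z^2-(1-4\mu)z-2\mu$$

for the difference of the two local copies. Its value at $z=-1$ is $2-4\mu$, so it has a root below $-1$ when $\mu>1/2$.

### Three scalar blocks

Let $D_1,D_2,D_3$ be unit vectors with pairwise inner products $a,b,c$, updated sequentially. The proper principal minors of $\Psi_1(z)$ are nonnegative, and

$$\det\Psi_1(z)=1-a^2-b^2-c^2+2abc\operatorname{Re}z .$$

Thus (3) is equivalent to $a^2+b^2+c^2+2|abc|\le1$. Since $\det G\ge0$, this always holds when $abc\le0$. The orthogonality condition of [3] is the case $abc=0$.

For $a=b=c\in[0,1]$ there are three regimes.

| Inner product | Conditions | Consequence |
|---|---|---|
| $0\le a\le1/2$ | (3) holds | The direct ADM converges on every network built from this coupling and consensus. |
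| $1/2<a<1$ | (3) fails, (6) holds | The direct ADM diverges on some such network. A large $\mu/\beta$ is safe for all replications of the coupling. |
| $a=1$ | (6) fails | No parameters are safe for all replications and objectives. |

In the second regime the null space is trivial. In the third, (6) fails for $\theta=(1,-1,0)$ and $\theta'=(0,1,-1)$.

## 5 Conclusion

Under the standing assumption, inequality (3) describes exactly the constraints that can be combined freely with one another and with consensus constraints under the direct ADM. Convergence of the two-block ADM and of the sequential multi-block ADM for consensus are both instances of it. A null-space condition determines when damping is effective for all replications and objectives, and a cycle condition determines when orthogonality is enough.

We have assumed a fixed schedule and exact subproblem solutions. Schedules that change between iterations remain to be studied, as does the least safe ratio $\mu/\beta$ for one isolated constraint matrix, for which $\tau$ is only an upper bound.

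## Appendix

We identify $\mathbb C^n$ with $\mathbb R^{2n}$ through the inner product $\operatorname{Re}(x^*y)$. A real coupling applied to complex vectors is then two copies of that coupling.

### Proof of Proposition 1

Let $\sigma=\tau$ in Case 1 and $\sigma=1$ in Case 2. Put $\varepsilon=\mu-\sigma\beta$, which is positive in Case 1 and zero in Case 2.

*Step 1: Factorization.* The matrix Fejér–Riesz theorem [20] states that if $Q_0+zQ_1+\bar zQ_1^*\succeq0$ on $|z|=1$, then this function equals $(E+zV)^*(E+zV)$ for some complex matrices $E,V$. Apply it to $\Psi_\sigma$. Since $\Psi_\sigma$ has real coefficients, stacking the real and imaginary parts of each factor makes $E$ and $V$ real. Comparing the coefficients of $z$, and setting $z=1$, gives

$$E^TV=-T_\sigma,\qquad (E+V)^T(E+V)=G. \tag{8}$$

In particular, $\beta T_{\mu/\beta}=\varepsilon\Lambda-\beta E^TV$. In Case 2,

$$E^TV=U,\qquad E^TE+V^TV=\Lambda. \tag{9}$$

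*Step 2: A descent inequality.* Let $(\tilde\theta,\tilde\lambda)$ be the difference of two runs on the same problem, and let $\tilde\delta(t)=\tilde\theta(t)-\tilde\theta(t-1)$. Define

$$\Phi(t)=\frac1\beta\|\tilde\lambda(t)\|^2+\beta\|V\tilde\theta(t)\|^2+\varepsilon\|\tilde\theta(t)\|_\Lambda^2,\qquad r(t)=E\tilde\theta(t)+V\tilde\theta(t-1).$$

By (4) and the monotonicity of $\partial g$,

$$2\langle\tilde\lambda(t),D\tilde\theta(t)\rangle+2\varepsilon\langle\Lambda\tilde\delta(t),\tilde\theta(t)\rangle-2\beta\langle V\tilde\delta(t),E\tilde\theta(t)\rangle\le0 .$$

By the multiplier update and (8), the first term equals

$$\frac1\beta\big(\|\tilde\lambda(t)\|^2-\|\tilde\lambda(t-1)\|^2\big)+\beta\|(E+V)\tilde\theta(t)\|^2 .$$

The second term equals $\varepsilon(\|\tilde\theta(t)\|_\Lambda^2-\|\tilde\theta(t-1)\|_\Lambda^2+\|\tilde\delta(t)\|_\Lambda^2)$. Expanding squares also gives

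$$\|(E+V)\tilde\theta(t)\|^2-2\langle V\tilde\delta(t),E\tilde\theta(t)\rangle=\|r(t)\|^2+\|V\tilde\theta(t)\|^2-\|V\tilde\theta(t-1)\|^2 .$$

Therefore

$$\Phi(t)+\beta\|r(t)\|^2+\varepsilon\|\tilde\delta(t)\|_\Lambda^2\le\Phi(t-1). \tag{10}$$

*Step 3: Boundedness and summability.* Take a KKT pair as the second, constant run. Then $\tilde\delta=\delta$. By (10), $\lambda(t)$ and $V\tilde\theta(t)$ are bounded and $r$ is square summable. In Case 1, (10) also shows that $\theta$ is bounded and $\delta$ is square summable.

In Case 2, $E\tilde\theta(t)=r(t)-V\tilde\theta(t-1)$ is bounded, so $\theta$ is bounded by (9). The sequence

$$\eta(t)=V^Tr(t+1)+E^Tr(t)=U^T\tilde\theta(t+1)+\Lambda\tilde\theta(t)+U\tilde\theta(t-1)$$

is square summable, and

$$G\tilde\theta(t+1)=\eta(t)+\Lambda\delta(t+1)+U\big(\delta(t+1)+\delta(t)\big).$$

Since $u(t)=-D^T\lambda(t)+\beta U\delta(t)$, it follows that

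$$u(t+1)-u(t)=-\beta\big(\Lambda\delta(t+1)+2U\delta(t)+\eta(t)\big).$$

The $i$th block of the left side has a nonnegative inner product with $\delta_i(t+1)$, because $\partial g_i$ is monotone. As $G_{ii}\succ0$, there is a constant $c$ such that

$$\|\delta_i(t+1)\|\le c\Big(\|\eta(t)\|+\sum_{s_j>s_i}\|\delta_j(t)\|\Big).$$

Induction from the last stage to the first shows that $\delta$ is square summable.

In both cases, $\|D\theta(t)-e\|=\|r(t)+V\delta(t)\|$ by (8), so this sequence is square summable too.

*Step 4: Convergence.* The iterates have a cluster point. It is a KKT pair, by (4), Step 3, and the closedness of the graph of $\partial g$. Use it as the constant run. Then $\Phi$ is nonincreasing and tends to zero along a subsequence, so $\Phi\to0$. This proves convergence in Case 1. In Case 2, it gives $\tilde\lambda\to0$ and $V\tilde\theta\to0$. Since $r\to0$, also $E\tilde\theta\to0$, and (9) gives $\tilde\theta\to0$.

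*Step 5: Rate.* Apply (10) to the run and its shift by one iteration. It shows that

$$\beta\|D\theta(t)-e\|^2+\beta\|V\delta(t)\|^2+\varepsilon\|\delta(t)\|_\Lambda^2$$

is nonincreasing. This sequence is summable by Step 3, hence it is $o(1/t)$. That finishes Case 1.

In Case 2, the sequence $r$ of Step 3 satisfies

$$\|r(t)\|\le\|D\theta(t)-e\|+\|V\delta(t)\|,\qquad E\delta(t+1)=r(t+1)-r(t)-V\delta(t).$$

Thus $\|E\delta(t)\|^2=o(1/t)$, and (9) gives $\|\delta(t)\|^2=o(1/t)$. ∎

### Proof of Theorem 1

Assume (c). The form $\xi^*\Psi_1(z)\xi$ of a network is the sum, over its equations, of the corresponding forms of the couplings evaluated at $(A_a\xi_{i_a})_a$. It is therefore nonnegative, and Proposition 1 gives (a). Clearly (a) implies (b).

It remains to construct a divergent network when some coupling $D=(D_1,\dots,D_k)\in\mathcal F$ violates (3). Necessarily $k\ge2$. For $z\ne0,1$, put $w=1-1/z$. To any coupling, with its own matrices $G,\Lambda,U$, attach

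$$H(z)=\frac1wG-wU .$$

When $|z|=1$, we have $w+\bar w=|w|^2$, and hence

$$H(z)+H(z)^*=\Lambda+\bar zU+zU^T. \tag{11}$$

Fix $z_0$ on the unit circle at which the right side of (11) is not positive semidefinite for $D$. Since $G\succeq0$, we have $z_0\ne1$.

A *placement* on $n$ blocks consists of a coupling (either $D$ or consensus), increasing indices $i_1<i_2<\cdots$ in $\{1,\dots,n\}$ for its blocks, and a complex vector $\xi=(\xi_a)_a$ of matching size. Define $p(z)\in\mathbb C^n$ by

$$p_{i_a}(z)=\xi_a^*\,(H(z)\xi)_a ,$$

with all other entries zero. We claim that for some $n$, the nonnegative combinations of the vectors $p(z_0)$ fill $\mathbb C^n$.

Suppose not. A convex cone other than the whole space lies in a closed half-space. So for every $n$ there is a nonzero $m\in\mathbb C^n$ with

$$\operatorname{Re}\sum_im_ip_i(z_0)\ge0\quad\text{for every placement.} \tag{12}$$

Steps 1 and 2 derive a contradiction. In these steps, $w=1-1/z_0$.

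*Step 1: Consensus placements confine the numbers $m_i$.* Put $\alpha=1-w^2$ and $\nu_i=m_i/w$. Since $|1-w|=1$,

$$|\alpha|^2=|1+w|^2=1+2|w|^2\in[1,9].$$

The consensus coupling has

$$H(z_0)=\frac1w\begin{pmatrix}1&-\alpha\\-1&1\end{pmatrix}.$$

Place it at $i<j$ with $\xi=(a,b)$. Then (12) reads

$$|a|^2\operatorname{Re}\nu_i+|b|^2\operatorname{Re}\nu_j-\operatorname{Re}\big((\alpha\nu_i+\bar\nu_j)\bar ab\big)\ge0 .$$

Since $a,b\in\mathbb C$ are arbitrary,

$$\operatorname{Re}\nu_i\ge0,\quad\operatorname{Re}\nu_j\ge0,\quad|\alpha\nu_i+\bar\nu_j|^2\le4\operatorname{Re}\nu_i\operatorname{Re}\nu_j. \tag{13}$$

In particular, $\big||\alpha||m_1|-|m_j|\big|\le2\sqrt{|m_1||m_j|}$ for $j>1$. If $m_1=0$, all $m_j$ vanish, which is excluded. We may thus scale $m$ so that $|m_1|=1$. The same inequality then gives $1/9\le|m_j|\le9$ for every $j$.

*Step 2: A common limit must be real and positive.* The annulus in Step 1 is compact and independent of $n$. By the pigeonhole principle, we can choose $k$ of the numbers $m_1,\dots,m_n$ whose mutual distances tend to zero as $n\to\infty$. Along a subsequence, they have a common limit $m_\infty\ne0$. Put $\nu=m_\infty/w$.

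Passing to the limit in (13) for two of the chosen indices gives $\operatorname{Re}\nu\ge0$ and

$$\begin{aligned}0&\ge|\alpha\nu+\bar\nu|^2-4(\operatorname{Re}\nu)^2\\&=(|\alpha|^2-1)|\nu|^2+2\operatorname{Re}\big((\alpha-1)\nu^2\big)\\&=2|m_\infty|^2-2\operatorname{Re}(m_\infty^2)=4(\operatorname{Im}m_\infty)^2 .\end{aligned}$$

So $m_\infty$ is real. As $\operatorname{Re}(1/w)=1/2$, it is positive.

Now place $D$ at the $k$ chosen indices, with any fixed $\xi$. In the limit, (12) gives $\operatorname{Re}\,\xi^*H(z_0)\xi\ge0$. By (11), this contradicts the choice of $z_0$. The claim is proved.

*Step 3: Leaving the unit circle.* Fix $n$ as in the claim. Finitely many placements, indexed by $c$, already generate $\mathbb C^n$ as a cone, because it suffices to generate a real basis and its negative. This property is equivalent to

$$\max_c\operatorname{Re}\sum_im_ip_i^c(z_0)>0\quad\text{for all unit vectors }m .$$

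By compactness and continuity, it persists when $z_0$ is replaced by a nearby $z$ with $|z|>1$. Fix such a $z$ and let $w=1-1/z$. Write $(-1,\dots,-1)$ as a nonnegative combination of the vectors $p^c(z)$, and absorb the square roots of the coefficients into the vectors $\xi^c$. Then

$$\sum_cp_i^c(z)=-1,\qquad i=1,\dots,n. \tag{14}$$

*Step 4: The divergent network.* Give block $i$ a separate complex subvector for each placement that involves it. For each placement, impose its coupling on its subvectors, with right side zero. By (14), every block occurs in some placement, and its constraint matrix has full column rank. Let $\hat D$ be the constraint matrix of this network. Up to a permutation of coordinates, its matrix $\hat H(z)$ is the direct sum of the matrices $H(z)$ of the placements.

Assemble the vectors $\xi^c$ into $\xi=(\xi_1,\dots,\xi_n)$, and put $v_i=-(\hat H(z)\xi)_i$. By (14), $\xi_i^*v_i=1$. Hence

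$$Q_i=v_iv_i^*+I-\frac{\xi_i\xi_i^*}{\|\xi_i\|^2}$$

is Hermitian positive definite, and $Q_i\xi_i=v_i$. Let $g_i(\theta_i)=\frac\beta2\theta_i^*Q_i\theta_i$. In real coordinates, this is an $\mathcal F$-network with strongly convex quadratic objectives and the KKT pair $(0,0)$.

The sequences

$$\theta(t)=z^t\xi,\qquad\lambda(t)=z^t\frac\beta w\hat D\xi$$

satisfy the multiplier update. They also satisfy (4), since $\delta(t)=w\theta(t)$ gives

$$u(t)=-\beta z^t\hat H(z)\xi=\nabla g(\theta(t)).$$

Thus they form a run of the direct ADM. Since $|z|>1$ and $\xi\ne0$, the method diverges, and (b) fails. ∎

### Proof of Theorem 2

Statement (a) implies (c) by Proposition 1, since replication preserves $\tau$.

Assume (b). Let $\Pi$ be the orthogonal projector onto the null space of $D$, and put $A=U-U^T$, so that $\Pi A\Pi=0$. With $D^+$ the pseudoinverse, define

$$F=\tfrac12(D^+)^TA(I+\Pi).$$

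Then $D^TF=\frac12(I-\Pi)A(I+\Pi)$, and therefore $D^TF-F^TD=A-\Pi A\Pi=A$. It follows that $R_\sigma=T_\sigma+D^TF$ is symmetric. Using $|1-z|^2=(1-z)+(1-\bar z)$, we get

$$\Psi_\sigma(z)=\big(D-(1-z)F\big)^*\big(D-(1-z)F\big)+|1-z|^2(R_\sigma-F^TF).$$

Since $\Lambda\succ0$, we have $R_\sigma\succeq F^TF$ for large $\sigma$. This proves (a).

Finally, suppose that (6) fails, and fix $\beta,\mu_i,\gamma>0$. We construct the divergent problem, which also shows that (c) implies (b).

*Step 1: A perturbation with a nonreal eigenvalue.* For an $L\times L$ matrix $W$, let $W\circ G$ have blocks $W_{ij}G_{ij}$. If $W_{ij}=a_i^*a_j$ for vectors $a_i$, then $W\circ G$ is the Gram matrix of the blocks $a_i\otimes D_i$. Thus $W\succeq0$ implies $W\circ G\succeq0$. Since $I\circ G=\Lambda$, also $W\succ0$ implies $W\circ G\succ0$.

Let the columns of $P$ be a real orthonormal basis of the null space of $D$, and write $[W]=P^T(W\circ G)P$. Define

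$$K=\operatorname{diag}(\mu_1,\dots,\mu_L)-\beta\big(\mathbf 1_{\{s_j\ge s_i\}}\big)_{i,j},$$

and write $K=X+\mathrm iY$ with $X,Y$ Hermitian. Then

$$[Y]=-\frac{\beta}{2\mathrm i}P^T(U-U^T)P\ne0 .$$

For real $h$, the matrix $W_h=I-X+hY$ is Hermitian, and

$$\det([K]+[W_h])=\det[I]\,\prod_l\big(1+(h+\mathrm i)y_l\big).$$

Here the $y_l$ are the eigenvalues of $[I]^{-1}[Y]$. They are real and not all zero. The right side is a nonconstant polynomial in $h$ whose roots all have imaginary part $-1$, so it cannot be real for every real $h$.

Consequently, $\operatorname{Im}\det([K]+[W])$ is a nonzero polynomial on the real space of Hermitian matrices $W$. It is therefore nonzero at some $W\succ0$. Fix that $W$. Since $[W]\succ0$, the determinant of $I+[W]^{-1}[K]$ is not real, so $[W]^{-1}[K]$ has a nonreal eigenvalue $\nu$.

*Step 2: The objectives.* For $\epsilon>0$, choose $a_1,\dots,a_L\in\mathbb C^L$ with $a_i^*a_j=1+\epsilon W_{ij}$. Regard the $2L$-fold replication of $D$ as $L$ complex copies. Let $e=0$, and let $g_i$ be the indicator function of the subspace of vectors $a_i\otimes x_i$ with $x_i$ complex. Then $(0,0)$ is a KKT pair.

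In the coordinates $x_i$, the constraint matrix $\hat D$ has blocks $a_i\otimes D_i$ and Gram matrix $G_\epsilon=G+\epsilon W\circ G$. The iteration is

$$\begin{aligned}&\hat D^*\lambda(t)+\beta G_\epsilon x(t+1)+(K\circ G_\epsilon)\big(x(t+1)-x(t)\big)=0,\\&\lambda(t+1)=\lambda(t)+\gamma\beta\hat Dx(t+1).\end{aligned}$$

Let $w\ne0,1$ and $z=1/(1-w)$. Substitution shows that $x(t)=z^t\xi$ and $\lambda(t)=z^t(\gamma\beta/w)\hat D\xi$ form a run whenever $M_\epsilon(w)\xi=0$, where

$$M_\epsilon(w)=\beta\big(\gamma+(1-\gamma)w\big)G_\epsilon+w^2K\circ G_\epsilon .$$

*Step 3: An unstable root.* Complete $P$ to an orthogonal matrix $(P,P')$, and let $d$ be the number of columns of $P$. Write $M_\epsilon(\sqrt\epsilon\,v)$ in this basis and divide its first $d$ rows by $\epsilon$. Since $GP=0$, the result tends to a block triangular matrix as $\epsilon\to0$. Hence

$$\epsilon^{-d}\det M_\epsilon(\sqrt\epsilon\,v)\longrightarrow\det(\beta\gamma P'^TGP')\,\det\big(\beta\gamma[W]+v^2[K]\big),$$

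locally uniformly in $v\in\mathbb C$.

The limit is nonzero at $v=0$ and vanishes when $v^2=-\beta\gamma/\nu$. As $\nu$ is not real, one of these two roots, $v_0$, has positive real part. By Hurwitz's theorem, the left side has roots $v_\epsilon\to v_0$. For small $\epsilon$, the number $w=\sqrt\epsilon\,v_\epsilon$ satisfies

$$0<|1-w|^2=1-2\sqrt\epsilon\operatorname{Re}v_\epsilon+\epsilon|v_\epsilon|^2<1 .$$

Thus $|z|>1$, and a nonzero null vector of $M_\epsilon(w)$ gives a divergent run. ∎

### Proof of Theorem 3

(a) By (7), summing signs along paths defines integers $h_i$ such that $h_j-h_i=\operatorname{sign}(s_j-s_i)$ on every edge. For conforming $D$ and $|z|=1$,

$$\xi^*(C+zU+\bar zU^T)\xi=\Big\|\sum_iz^{h_i}D_i\xi_i\Big\|^2\ge0 .$$

Each stage splits into at most $\chi$ classes of blocks with mutually orthogonal ranges. The Cauchy–Schwarz inequality then gives $C\preceq\chi\Lambda$. By (5), $\tau\le\chi$. If $\chi=1$, then also $C=\Lambda$. Proposition 1 gives both convergence statements.

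(b) Relabel the blocks so that $1,\dots,n$ is a cycle on which the sum in (7) equals $b\ne0$. Here $n\ge3$. Take scalar blocks, and define a symmetric matrix $G$ by

$$G_{kk}=2\cos(\pi/n)\ \ (k\le n),\qquad G_{k,k+1}=-1\ \ (k<n),\qquad G_{n,1}=1 .$$

The remaining diagonal entries are $1$, and all entries not determined so far are zero.

On the cycle, $G$ has eigenvectors $(e^{\mathrm i\pi(2l+1)k/n})_{k=1}^n$ for $l=0,\dots,n-1$, with eigenvalues

$$2\cos(\pi/n)-2\cos\big((2l+1)\pi/n\big)\ge0 .$$

Thus $D=G^{1/2}$ exists, has nonzero columns, and conforms to $\mathcal G$.

The vector $\xi$ with $\xi_k=e^{\mathrm i\pi k/n}$ on the cycle and zero elsewhere satisfies $D\xi=0$. On each of the directed edges $(i,j)=(1,2),\dots,(n-1,n),(n,1)$, we have $\bar\xi_iG_{ij}\xi_j=-e^{\mathrm i\pi/n}$. Therefore

$$\xi^*(U-U^T)\xi=-2\mathrm i\,b\sin(\pi/n)\ne0 .$$

So (6) fails for the real and imaginary parts of $\xi$. The $2L$-fold replication of $D$ also conforms to $\mathcal G$, and Theorem 2 completes the proof. ∎
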